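# Local solutions of a semilinear elliptic control problem that finite elements miss or approximate arbitrarily slowly

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a box-constrained tracking problem with positive Tikhonov parameter for a monotone semilinear elliptic equation. The domain is convex, of class $C^{1,1}$ and of dimension two or three, the coefficients are smooth, and the nonlinearity is of class $C^4$. States are approximated by piecewise linear and controls by piecewise constant functions, on quasi-uniform meshes with a fixed regularity constant. We prove that all local solutions, for all bounded targets, are limits of discrete local solutions if and only if the nonlinearity is affine on the range of the admissible states. In every other case, some bounded target has an arc of global solutions of which only one endpoint is approximated, whatever the meshes. Other bounded targets have a single stationary point, to which the discrete solutions converge more slowly than any prescribed rate.

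**Keywords:** Distributed control, semilinear elliptic equation, finite element method, local solutions, lower error bounds.

**AMS Subject Classification.** 49J20, 49K20, 49M25, 65N30.

## 1 Introduction

The subject of this paper is the numerical approximation of local solutions of

$$(P)\qquad \min\ J(u)=\frac12\int_\Omega\{(y-y_d)^2+\nu u^2\}\,dx$$

subject to

$$Ay+f(y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma=\partial\Omega, \tag{1.1}$$

$$u\in U^{ad}=\{u\in L^\infty(\Omega)\mid \alpha\le u\le\beta\ \text{a.e.}\}.$$

Here $Ay=-\sum_{i,j}D_j(a_{ij}D_iy)$, $\alpha<\beta$, $\nu>0$, and $y_d\in L^\infty(\Omega)$ is the *target*. The discrete problem $(P_h)$ uses piecewise linear states and piecewise constant controls.

Casas and Tröltzsch (2002) expressed two expectations. Each local solution of $(P)$ should be a limit of local solutions of $(P_h)$, and the error should reflect the order known for the equation. They proved both under a second-order sufficient condition (SSC), complementing Arada, Casas and Tröltzsch (2002). Such conditions are hard to check, see Rösch and Wachsmuth (2008) and, for $\nu=0$, Fuica and Jork (2026). We ask what remains true without them.

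Two kinds of positive results are known. *Strict* local solutions are limits of discrete local solutions, by a compactness argument that gives no rate, see for instance Casas, Mateos and Tröltzsch (2005). Li and Milz (2024) estimate the residual of the first-order conditions, which does not bound the distance to a solution.

For the continuous problem, Pighin (2023) found targets with at least two global solutions for unconstrained problems on balls. Christof and Hafemeyer (2022) obtained nonuniqueness for every weakly continuous non-affine control-to-state map, provided that a desired control may also be chosen. These results leave open whether the solutions in question can be approximated.

We show that both expectations fail for every genuinely nonlinear equation in our class. Fix $\Omega,A,f,\alpha,\beta,\nu$ and a mesh regularity constant as in Section 2; in particular, $f\in C^4$ and the $a_{ij}$ are smooth. Suppose that $f$ is not affine on the range of the admissible states, as for $f(y)=e^y$ or $f(y)=y^3$. Then each of the following occurs for some $y_d\in L^\infty(\Omega)$, on *all* sufficiently fine meshes.

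- There is an arc of global solutions, and all discrete stationary points tend to the same endpoint of it.
- There is a single stationary point, and the error decays more slowly than a prescribed rate.
- There is a single stationary point, and the $L^2$-error has the exact order $h^\gamma$, with $\gamma\in(0,2/3]$ prescribed.
- There is a single stationary point, but $(P_h)$ has at least $|\log h|$ local solutions.

These targets are specially constructed, and we do not claim that they are smooth or typical. They can, however, be taken arbitrarily close to one target whose only stationary point satisfies (SSC).

The proof has two parts. In Sections 3 and 4 we reduce $(P)$ to a function of one variable and show that this function can be prescribed *exactly* through the target. In Section 5 we show that discretization lowers its slope by an amount of exact order $h^2$, on every mesh.

Prescribing a reduced problem is in the spirit of the realization method for parabolic dynamics, see Poláčik (1995), where the equation itself is varied. Finite-dimensional reductions of singular discretized problems go back to Brezzi, Rappaz and Raviart (1981). We also use the superconvergence idea of Meyer and Rösch (2004), a local energy argument of Nitsche and Schatz (1974), and a lower approximation bound of the type studied by Lin, Xie and Xu (2014).

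## 2 Assumptions and notation

**(A1)** *The domain $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is bounded, convex and of class $C^{1,1}$. The operator $A$ is uniformly elliptic, with $a_{ij}\in C^{0,1}(\overline\Omega)\cap C^\infty(\Omega)$. Moreover, $f\in C^4(\mathbb R)$ and $f'\ge0$.*

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $(\cdot,\cdot)$ for the scalar product of $L^2(\Omega)$, and $a(\cdot,\cdot)$ for the bilinear form of $A$. We put $X=H^2(\Omega)\cap H^1_0(\Omega)$. Functions on subsets of $\Omega$ are extended by zero.

The states $y=y(u)$, $u\in U^{ad}$, are bounded in $W^{2,4}(\Omega)\subset C^1(\overline\Omega)$. By the comparison principle, their values fill the interval

$$Y=[\min y(\alpha),\ \max y(\beta)].$$

Let $L_y=A+f'(y)$ and $L_y^*=A^*+f'(y)$, with Dirichlet conditions. Uniformly over admissible states, their inverses map $L^2$ into $X$, $L^4$ into $W^{2,4}$, and $L^1$ into $W_0^{1,4/3}\subset L^{12/5}$.

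**(A2)** *A number $\sigma_0>0$ is fixed. A mesh is a conforming triangulation of a convex polytope $\Omega_h\subset\Omega$ whose boundary vertices lie on $\Gamma$. Every element $T$ has diameter at most $h$ and contains a ball of radius $\sigma_0h$.*

We use the discretization of Casas and Tröltzsch (2002). One has $|\Omega\setminus\Omega_h|\le Ch^2$, and the boundary elements are enlarged to curved elements so as to cover $\Omega$. The set $U_h^{ad}$ consists of the elementwise constant admissible controls. The operator $\Pi_h$ assigns to each enlarged element the mean value over $T$. The space $V_h$ consists of the continuous piecewise linear functions vanishing outside $\Omega_h$. With the Galerkin solution $y_h(u_h)\in V_h$ of (1.1), the discrete problem is

$$(P_h)\qquad\min\ J_h(u_h)=\frac12\int_{\Omega_h}\{(y_h(u_h)-y_d)^2+\nu u_h^2\}\,dx,\qquad u_h\in U_h^{ad}.$$

Let $R_h$ and $R_h^*$ be the Ritz projections for $A$ and $A^*$. On $X$, they have errors of order $h$ in $H^1$ and of order $h^2$ in $L^2$. We put

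$$b_h(w_1,w_2)=a(w_1-R_hw_1,w_2)=a(w_1,w_2-R_h^*w_2).$$

Galerkin orthogonality gives

$$|b_h(w_1,w_2)|\le Ch^2\|w_1\|_{H^2}\|w_2\|_{H^2}\qquad\forall\,w_1,w_2\in X. \tag{2.1}$$

The adjoint state $\varphi(u)$ solves $L_y^*\varphi=y-y_d$, and $\varphi_h(u)\in V_h$ is the discrete adjoint state. By Theorem 4.2 of Casas and Tröltzsch (2002), all $u,u'\in U^{ad}$ satisfy

$$\begin{aligned}
\|y(u)-y_h(u')\|_{H^1}+\|\varphi(u)-\varphi_h(u')\|_{H^1}&\le C(y_d)\,(h+\|u-u'\|_2),\\
\|y(u)-y_h(u')\|_\infty+\|\varphi(u)-\varphi_h(u')\|_\infty&\le C(y_d)\,(h^{1/2}+\|u-u'\|_2).
\end{aligned}\tag{2.2}$$

## 3 Optimality conditions and a reference target for $(P)$

### 3.1 Prescribing the adjoint state

Local solutions are understood in the sense of $L^\infty(\Omega)$. Put $\pi(s)=\mathrm{Proj}_{[\alpha,\beta]}(-s/\nu)$. Local solutions of $(P)$ and $(P_h)$ are *stationary*, that is,

$$u=\pi(\varphi(u)),\qquad\text{respectively}\qquad u_h=\pi(\Pi_h\varphi_h(u_h)).$$

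For a stationary point $u$, the second-order condition reads as follows.

**(SSC)** *There are $c,\tau>0$ such that $J''(u)v^2\ge c\|v\|_2^2$ for all $v\in L^\infty(\Omega)$ with $v\ge0$ where $u=\alpha$, $v\le0$ where $u=\beta$, and $v=0$ where $|\varphi(u)+\nu u|\ge\tau$.*

As is usual for test examples, we choose an adjoint state and derive the target from it. For $\xi\in C(\overline\Omega)$ put $u_\xi=\pi(\xi)$, $y_\xi=y(u_\xi)$ and, with $y=y(u)$,

$$J_\xi(u)=\tfrac12\|y-y_\xi\|_2^2+\tfrac\nu2\|u\|_2^2+(\xi,\,u-f(y)+f'(y_\xi)y).$$

If $\xi\in X$ and $A^*\xi\in L^\infty(\Omega)$, then $J_\xi$ differs by a constant from the functional $J$ with target

$$y_d=y_\xi-A^*\xi-f'(y_\xi)\xi. \tag{3.1}$$

For any $\xi$, differentiation gives $J_\xi'(u)v=(\varphi+\nu u,v)$, where

$$\varphi=\varphi(u)=\xi+q,\qquad L_y^*q=y-y_\xi-(f'(y)-f'(y_\xi))\xi. \tag{3.2}$$

In particular, $u_\xi$ is stationary. Moreover, $J_\xi''(u)v^2=\nu\|v\|_2^2+(Kv,v)$, where the symmetric operator $K=\varphi'(u)$ is given by

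$$Kv=p,\qquad L_yz=v,\qquad L_y^*p=kz,\qquad k=1-f''(y)\varphi. \tag{3.3}$$

### 3.2 The reference adjoint state

Up to and including Theorem 5.2, we assume that $f$ is not affine on $Y$. Then $f''\neq0$ at some nonzero interior point of $Y$. After changing the signs of $y$ and $u$ if necessary, this point is positive. Hence $y_\beta=y(\beta)$ satisfies $f''(y_\beta(x_0))\ne0$ at some $x_0\in\Omega$. Fix two further distinct points $x_H,x_D\in\Omega$.

Let $\xi_0\in X$ solve $A^*\xi_0=1$. Define the Green function $\mathcal G_y$ by $w(x_0)=(\mathcal G_y,L_yw)$ for $w\in X$, and put $\mathcal G=\mathcal G_{y_\beta}$. Then $\mathcal G\in L^{12/5}$ is positive in $\Omega$, vanishes on $\Gamma$, and is $C^1$ in $\overline\Omega\setminus\{x_0\}$.

We use six small parameters

$$\delta,\quad\eta,\quad1/M,\quad\rho,\quad r,\quad\varepsilon,$$

each chosen sufficiently small in terms of the preceding ones. The dependence of the constants matters:

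- $c$, $C$ and the constants in $O(\eta)$ depend on none of the parameters.
- $c_*$ and $C_*$ may depend on $\delta,\eta,M,\rho$.
- $C_r$ may also depend on $r$ and on the function $g$ of Section 4.3, but not on $\varepsilon$.

Let $H,D,B$ be the balls centered at $x_H,x_D,x_0$ with $|H|=M^{-3/2}$ and $|D|=|B|=M^{-12}$. Put

$$E=H\cup D\cup B\cup\{x\in\Omega\mid\operatorname{dist}(x,\Gamma)<M^{-9/10}\},\qquad U_E=\{u\in U^{ad}\mid u=\beta\text{ outside }E\}.$$

The balls $H$ and $B$ will produce one direction of degeneracy. The ball $D$ will fix the sign of the discretization error.

Let $x_{1}=x_0+(4\rho,0,\dots)$ and $x_2=x_0-(4\rho,0,\dots)$. Denote by $B_i$ the closed ball of radius $\rho$ and by $N_i$ the open ball of radius $2\rho$ around $x_i$, and put $N=N_1\cup N_2$. Fix $\psi_0\in C^\infty(\mathbb R^n)$ equal to $1$ for $|x|\le2$, equal to $0$ for $|x|\ge3$, and real analytic in between. Define

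$$\Psi(x)=|B_1|^{-1/2}\Big(\psi_0\big(\tfrac{x-x_1}\rho\big)-\psi_0\big(\tfrac{x-x_2}\rho\big)\Big).$$

Thus $\operatorname{supp}\Psi\subset B$ and $\|\Psi\|_2\le C$.

Next, let $A_D$ be $A$ with its coefficients frozen at $x_D$. Let $\mathcal E$ be the unit ball in linear coordinates in which $A_D=-\Delta$. The equation

$$A_Dw_0=1_{\delta\mathcal E}-\delta^n1_{\mathcal E}$$

has a $C^{1,1}$ solution that vanishes outside $\mathcal E$ and is radial in these coordinates. Its radial derivative is negative for radii in $(0,1)$. Let $w_\delta>0$ be its value on $\partial(\delta\mathcal E)$.

Let $D'$ be the ball concentric with $D$ of half the radius. Choose disjoint sets $x^j+r\overline{\mathcal E}\subset D'$ of total measure at least $c|D|$, and put

$$W(x)=r^2\sum_jw_0\big(\tfrac{x-x^j}r\big),\qquad I_D=\bigcup_j(x^j+r\delta\mathcal E).$$

Then $\|W\|_{H^1}\le C_*r$, and

$$|I_D|\ge c\delta^n|D|,\quad\|A_DW-1_{I_D}\|_2=\delta^{n/2}|I_D|^{1/2},\quad c|I_D|\le\|D^2W\|_2^2\le\|W\|_{H^2}^2\le C|I_D|. \tag{3.4}$$

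We now modify $-M\xi_0$ on compact subsets of $H$, $N$ and $D$. This gives a function $\zeta$ with $|\zeta|\le CM$ and the following properties.

- On $H$, $\zeta$ is smooth and has $-\nu\alpha$ and $-\nu\beta$ as regular values. It equals $-\nu(\alpha+\beta)/2$ on the concentric ball $H'$ of measure $(1-1/M)|H|$.
- On $N_i$, $\zeta$ is smooth, $\zeta=-\nu\beta$ on $B_i$, and $\zeta<-\nu\beta$ elsewhere. Outside a concentric ball of measure $(1+1/M)|B_i|$, we have $\zeta\le-\sqrt M$.
- On $D$, $\zeta=\zeta_0+\kappa r^{-2}W$ with $\kappa=\nu(\beta-\alpha)/(2\max w_0)$. Here $\zeta_0<-\nu\beta$ is smooth and equals $-\nu\beta-\kappa w_\delta$ on $D'$.

Only the term $\kappa r^{-2}W$ depends on $r$. Within $D$, the control $\pi(\zeta)$ is inactive exactly on $I_D$.

Choose $0\le\omega\in C_c^\infty(H')$ with $\|\omega\|_2=1$ and $\|\omega-|H|^{-1/2}1_H\|_2\le2M^{-1/2}$. Finally, set

$$\lambda=\nu\sqrt{2/3},\qquad\Lambda=-\frac{\lambda M^{3/4}\,\Lambda_1}{f''(y_\beta(x_0))\,\mathcal G(x_H)},\qquad \xi^*=\zeta+\Lambda A^*\Psi,\qquad u^*=\pi(\xi^*).$$

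By Sard's theorem, we can choose $\Lambda_1\in[1,1+1/M]$ so that $1/\Lambda$ is a regular value of both $A^*\Psi/(M\xi_0-\nu\alpha)$ and $A^*\Psi/(M\xi_0-\nu\beta)$ on $B$.

The *reference target* $y_d^*\in L^\infty(\Omega)$ is given by (3.1) with $\xi=\xi^*$. From now on, $\xi=\xi^*+d$, where $d$ is continuous, vanishes outside $N$, and satisfies $|d|\le1$.

### 3.3 The second derivative

LEMMA 3.1 *If $M$ is large and $\rho$ is small, the following statements hold uniformly in $r$ and $d$.*

*(a) $\varphi(u)\le-\nu\beta-1$ on $\Omega\setminus E$ for all $u\in U^{ad}$.*

*(b) There is a number $\lambda'\ge1/\eta$ such that, for all $u\in U_E$ and $v\in L^2(E)$,*

$$|(Kv,v)-2\lambda(\omega,v)(\Psi,v)|\le\eta\|v\|_2^2, \tag{3.5}$$

$$|Kv-\lambda(\omega,v)\Psi|\le\eta\|v\|_2|\Psi|\quad\text{on }N, \tag{3.6}$$

$$|Kv-\lambda'(\Psi,v)|\le\eta\lambda'\|v\|_2\quad\text{on }D. \tag{3.7}$$

*(c) The set $Z=\{|\xi^*+\nu u^*|\ge1/\eta\}$ satisfies $\|\Psi\|_{L^2(\Omega\setminus(Z\cup B_1\cup B_2))}\le\eta$.*

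*(d) The points of $\Omega\setminus N$ at which $\xi^*\in\{-\nu\alpha,-\nu\beta\}$ form a compact subset of $\Omega\setminus\overline N$ on which $\nabla\xi^*\ne0$.*

*Proof.* We write $o_M$ for quantities tending to zero as $M\to\infty$, uniformly in $\rho$. We write $o_\rho$ for those tending to zero as $\rho\to0$ with $M$ fixed. Both are uniform in $r,d,u$ and in normalized $v$.

(a) Put $\hat f=f'(y)-f'(y_\xi)$ and $\zeta_1=\zeta+M\xi_0+d$. By (3.2), $\varphi=\Lambda A^*\Psi+\varphi_1+\varphi_2$, where

$$\varphi_1=\zeta_1+(L_y^*)^{-1}\big[-M(1+f'(y_\xi)\xi_0)+y-y_\xi-\hat f\zeta_1\big],\qquad\varphi_2=-\Lambda(L_y^*)^{-1}[\hat fA^*\Psi].$$

We have $|\varphi_1|\le CM$ and $\|\zeta_1\|_4\le CM^{5/8}$. The comparison principle, Hopf's lemma and the $C^1$-estimate give

$$\varphi_1\le(-cM+CM^{5/8})\operatorname{dist}(\cdot,\Gamma)\le-cM^{1/10}\quad\text{outside }E.$$

For $w=L_y^{-1}F$ we have $(\varphi_2,F)=-\Lambda(\Psi,A(\hat fw))$. Since $\hat f$, $\nabla\hat f$ and $A\hat f$ are bounded, $|A(\hat fw)|\le C(|F|+|w|+|\nabla w|)$. Taking $F\in L^2$ and $F\in L^\infty$ gives

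$$\|\varphi_2\|_2\le C|\Lambda|,\qquad\|\varphi_2\|_1\le C|\Lambda|\rho^{n/2}.$$

Outside $\operatorname{supp}\Psi$ we have $L_y^*\varphi_2=0$. Local estimates up to the boundary therefore yield $\sup_{\Omega\setminus B}|\varphi_2|=o_\rho$. This proves (a).

(b) Let $\|v\|_2=1$. By Hardy's inequality and $H^2\subset L^\infty$,

$$\|w\|_{L^2(E)}\le CM^{-3/4}\|w\|_{H^2}\qquad\forall\,w\in X. \tag{3.8}$$

By duality, $z=L_y^{-1}v$ satisfies $\|z\|_2\le CM^{-3/4}$. Split $Kv=p_1+p_2$, where

$$L_y^*p_1=(1-f''(y)(\varphi_1+\varphi_2))z,\qquad L_y^*p_2=-\Lambda f''(y)zA^*\Psi.$$

The bounds for $\varphi_1$ and $\varphi_2$ give

$$|(p_1,v)|\le CM^{-1/2}+o_\rho,\qquad\|p_1\|_\infty\le CM^{3/4},\qquad\sup_D|p_1|\le CM^{1/4}+o_\rho.$$

Take $\lambda'=\lambda M^{3/4}\mathcal G(x_D)/\mathcal G(x_H)$. Then $p_1$ is negligible in (3.5)–(3.7).

For $u\in U_E$ we have $\|y-y_\beta\|_\infty=o_M$, hence $\|\mathcal G_y-\mathcal G\|_{H^2}=o_M$. Also $\|\mathcal G\|_{L^2(E\setminus H)}\le CM^{-9/10}$. With (3.8), this gives

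$$z(x_0)=\mathcal G(x_H)M^{-3/4}\big((\omega,v)+o_M\big).$$

As $z$ is bounded in $C^{0,1/2}$, it follows that

$$-\Lambda f''(y)z=\lambda(\omega,v)+o_M+o_\rho\quad\text{on }\operatorname{supp}\Psi. \tag{3.9}$$

For $w=L_y^{-1}F$, integration by parts and the product rule yield

$$(p_2,F)=-\Lambda\big(\Psi,A(f''(y)zw)\big)=-\Lambda\big(\Psi,f''(y)(zF+wv)\big)+\mathcal R,$$

$$|\mathcal R|\le C|\Lambda|\rho^{-n/2}\int_{\operatorname{supp}\Psi}(|z|+|\nabla z|)(|w|+|\nabla w|)\,dx.$$

Recall that $z$ is bounded in $W^{1,6}$. We use this formula three times.

First take $F=v$. Then $|\mathcal R|\le C|\Lambda|\rho^{n/6}$, and (3.9) gives (3.5).

Next let $\|F\|_1\le1$. Then $w$ is bounded in $W^{1,4/3}\subset L^{12/5}$. By Hölder's inequality, $\mathcal R$ and the term containing $wv$ are bounded by $C|\Lambda|\rho^{-n/2+n/12}$. With (3.9), this gives (3.6).

Finally, let $F$ in addition be supported in $D$. Then $w$ is bounded in $C^1$ near $x_0$, so that

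$$(p_2,F)=-\Lambda f''(y(x_0))\,(\Psi,v)\,(\mathcal G_y,F)+o_\rho.$$

Since $\mathcal G_y=\mathcal G(x_D)+o_M$ on $D$, we obtain (3.7).

(c) The part of the set within $N$ contributes at most $2/M$ to the squared norm. At the remaining points of $\operatorname{supp}\Psi\setminus Z$ we have $|\Lambda A^*\Psi|\le CM$. After rescaling, this implies $|A_0\psi_0|\le o_\rho$ at a point of $\{2\le|x|\le3\}$, where $A_0$ is $A$ frozen at $x_0$. In the open annulus, $A_0\psi_0$ is analytic and not identically zero. Hence these points have measure $o_\rho\,\rho^n$.

(d) In $H$, $D$ and $B$ this holds by construction. Elsewhere $\xi^*=-M\xi_0<0$, the level sets lie within $C/M$ of $\Gamma$, and Hopf's lemma applies. ∎

Let $u\in U_E$ and $v\in L^2(E)$. From (3.5) we get

$$\tfrac\nu2\|v\|_2^2-C(\omega,v)^2\le J_\xi''(u)v^2\le C\|v\|_2^2. \tag{3.10}$$

Since $H\cap B=\emptyset$ and $\frac65\lambda<\nu$, Young's inequality also gives

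$$|(\Psi,v)|\le\tfrac65\|v\|_{L^2(B)}+C\|v\|_{L^2(Z)}\quad\Longrightarrow\quad J_\xi''(u)v^2\ge c\|v\|_2^2-C\|v\|^2_{L^2(Z)}. \tag{3.11}$$

LEMMA 3.2 *For the target $y_d^*$, the control $u^*$ is the only stationary point, and it satisfies (SSC).*

*Proof.* Let $v\in L^2(E)$ with $v\le0$ on $B_1\cup B_2$. The contributions of $B_1$ and $B_2$ to $(\Psi,v)$ have opposite signs, and each has modulus at most $\|v\|_{L^2(B)}$. By Lemma 3.1(c), the premise of (3.11) holds. Since $u^*=\beta$ on $B_1\cup B_2$, this proves (SSC) with $\tau=1$.

If $u$ is stationary, then $u\in U_E$ by Lemma 3.1(a). For $v=u-u^*$, we have $(\xi^*+\nu u^*)v\ge0$ pointwise. Hence

$$0\ge J'(u)v=(\xi^*+\nu u^*,v)+\int_0^1J''(u^*+sv)v^2\,ds\ge c\|v\|_2^2+\Big(\frac1{\eta(\beta-\alpha)}-C\Big)\|v\|_{L^2(Z)}^2,$$

and so $v=0$. ∎

## 4 Reduction of $(P)$ to one variable: Basic results

### 4.1 The auxiliary problems $(P^t)$

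Put $\ell(u)=(\omega,u-u^*)$ and consider

$$(P^t)\qquad G(t)=\min\{J_\xi(u)\mid u\in U^{ad},\ \ell(u)=t\}.$$

LEMMA 4.1 *Let $t_0>0$ and then $d_0>0$ be sufficiently small, depending on $r$. Let $|t|,|t'|\le t_0$ and $\|d\|_\infty\le d_0$. Then $(P^t)$ has a unique solution $u_t$. It lies in $U_E$, is bounded away from $\alpha$ and $\beta$ on $H'$, and equals $u^*$ on $Z$. Moreover, $u_0=u_\xi$, $G\in C^{1,1}$, $G'(0)=0$, and, with $\varphi_t=\varphi(u_t)$,*

$$J_\xi(u)\ge G(t)+c\|u-u_t\|_2^2\quad\text{if }u\in U^{ad},\ \ell(u)=t, \tag{4.1}$$

$$u_t=\pi(\varphi_t-G'(t)\omega),\qquad\|u_t-u_{t'}\|_2\le C|t-t'|, \tag{4.2}$$

$$(G'(t)-G'(t'))(t-t')\ge(J_\xi'(u_t)-J_\xi'(u_{t'}))(u_t-u_{t'}). \tag{4.3}$$

*The stationary points of $J_\xi$ in $U^{ad}$ are exactly the $u_t$ with $G'(t)=0$.*

*Proof.* By Lemma 3.1(a), replacing $u$ by $\beta$ outside $E$ lowers $J_\xi$ by at least the $L^1$-norm of the change. It leaves $\ell$ unchanged. On $U_E\cap\{\ell=t\}$, which contains $u_\xi+t\omega$, the functional is strongly convex by (3.10). This gives existence, uniqueness, (4.1), and $u_0=u_\xi$.

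Since $t$ is interior to $\ell(U^{ad})$, there is a multiplier $m(t)$ with $u_t=\pi(\varphi_t-m(t)\omega)$. Taylor's formula at the stationary point $u_\xi$ and (3.10) give

$$J_\xi(u_\xi)+\tfrac\nu4\|u_t-u_\xi\|_2^2-Ct^2\le J_\xi(u_t)\le J_\xi(u_\xi+t\omega)\le J_\xi(u_\xi)+Ct^2.$$

Hence $\|\varphi_t-\xi^*\|_\infty\le d_0+C_*t_0$, and $u_t=u^*$ on $Z$.

Let $m_1=\nu(\beta-\alpha)/(4\|\omega\|_\infty)$. The function $m\mapsto\ell(\pi(\varphi_t-m\omega))$ is nondecreasing, and it is close to $\pm m_1/\nu$ at $m=\pm m_1$. Thus $|m(t)|<m_1$. So $u_t$ stays away from the bounds on $H'$, and $m(t)=J_\xi'(u_t)\omega$.

By (3.10) and symmetry, $|m(t)-m(t')|\le C\|u_t-u_{t'}\|_2$. Adding the variational inequalities for $u_t$ and $u_{t'}$ gives (4.3) with $m$ in place of $G'$. Together with (3.10), this yields the Lipschitz bound in (4.2). Taylor's formula gives

$$G(t')-G(t)\ge m(t)(t'-t)-C(t'-t)^2.$$

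Exchanging $t$ and $t'$ shows that $G'=m$.

Finally, the functions $q$ in (3.2) are bounded in $H^2$. By compactness and Lemma 3.2, all stationary points tend uniformly to $u^*$ as $\|d\|_\infty\to0$. For small $d_0$, they therefore lie in $U_E$ and satisfy $|\ell|<t_0$. By convexity they solve some $(P^t)$, with multiplier zero. The converse follows from (4.2). ∎

Write $y_t=y(u_t)$ and $q_t=\varphi_t-\xi$, so that $q_0=0$. By (4.2) and (3.3), the map $t\mapsto u_t$ is Lipschitz into $L^\infty$, and $t\mapsto y_t,q_t$ are Lipschitz into $C^1(\overline\Omega)$, with constants $C_*$. By (4.1), these functions also depend continuously on $d$, uniformly in $t$. Integrating (3.6) from $u_{t'}$ to $u_t$ gives

$$q_t-q_{t'}=\lambda(t-t')\Psi\,(1+O(\eta))\quad\text{on }N. \tag{4.4}$$

Thus $q_t$ is strictly increasing in $t$ on $N_1$ and strictly decreasing on $N_2$.

Outside $N$, the function $\varphi_t-\xi^*=q_t$ is small in $C^1$ and vanishes on $\Gamma$. By Lemma 3.1(d), for small $t_0$ the sets

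$$\Sigma_t^\alpha=\{x\in\Omega\setminus N\mid\varphi_t=-\nu\alpha\},\qquad\Sigma_t^\beta=\{x\in\Omega\setminus N\mid\varphi_t=-\nu\beta\}$$

are compact regular level sets, possibly empty. In finitely many fixed charts they are graphs whose heights are Lipschitz in $t$.

### 4.2 The linearized optimality system

For $\theta=(\theta_1,\theta_2)\in[\frac15,1]^2$, let $B_i(\theta_i)$ be the open ball around $x_i$ of measure $\theta_i|B_i|$. Put

$$I=I(t,\theta)=\{x\in\Omega\setminus N\mid-\nu\beta<\varphi_t<-\nu\alpha\}\cup B_1(\theta_1)\cup B_2(\theta_2).$$

Then $H'\subset I\subset E\setminus Z$. Inside $N$, the set $I$ is prescribed and need not be the inactive set of $u_t$.

With $L=L_{y_t}$ and $k=1-f''(y_t)\varphi_t$, consider the following system for $(v,z,p,\mu)$:

$$Lz=v+F_1,\quad L^*p=kz+F_2,\quad v=-\nu^{-1}1_I(p-\mu\omega),\quad(\omega,v)=\tau. \tag{4.5}$$

By (3.10), this is the optimality system of a strongly convex quadratic problem on a hyperplane of $L^2(I)$. It is therefore uniquely solvable, and

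$$\|z\|_{H^2}+\|p\|_{H^2}+|\mu|\le C_*(\|F_1\|_2+\|F_2\|_2+|\tau|). \tag{4.6}$$

We call the solution for $(F_1,F_2,\tau)=(0,0,1)$ the *tangent solution*, and write its last component as

$$\mu(t,\theta)=\nu\big(1-\tfrac23(\theta_1+\theta_2)\big)+\mu_1(t,\theta).$$

LEMMA 4.2 *(a) The tangent solution satisfies $\|v\|_2\le C$ and $\mu_1=O(\eta)$. There is a number $v_0\ge c/\eta$ such that*

$$p=\lambda\Psi(1+O(\eta))\ \text{ on }N,\qquad p=-\nu v_0(1+O(\eta))\ \text{ on }D.$$

*(b) Let a tilde mark the quantities belonging to $(\tilde t,\tilde\theta)$. Then*

$$\tilde\mu-\mu=(\tilde k-k,z\tilde z)-\big(f'(\tilde y)-f'(y),z\tilde p+\tilde zp\big)-\nu^{-1}(1_{\tilde I}-1_I,p\tilde p), \tag{4.7}$$

$$|\tilde\mu_1-\mu_1|\le C\eta|\tilde\theta-\theta|+C_r|\tilde t-t|,\qquad\|\tilde z-z\|_2+\|\tilde p-p\|_\infty\le C_r(|\tilde\theta-\theta|+|\tilde t-t|).$$

*Moreover, $\mu$ is continuous in $(d,t,\theta)$.*

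*(c) Suppose that $I$ is the inactive set of $u_t$, and that $\varphi_t-G'(t)\omega$ takes the values $-\nu\alpha$ and $-\nu\beta$ only on a null set. Then $G''(t)=\mu$, and $\partial_ty_t=z$, $\partial_t\varphi_t=p$ in $C(\overline\Omega)$.*

*Proof.* (a) The function $v$ minimizes $J_\xi''(u_t)v^2$ on the hyperplane. Comparison with $\omega$ gives $\|v\|_2\le C$. By (3.5) and the symmetry of $K$,

$$\nu v+\lambda1_I\Psi+(\lambda(\Psi,v)-\mu)\omega=O(\eta)\quad\text{in }L^2.$$

Taking components orthogonal and parallel to $\omega$, we obtain

$$v=\omega-\tfrac\lambda\nu1_I\Psi+O(\eta),\qquad \mu=\nu+\lambda(\Psi,v)+O(\eta).$$

By Lemma 3.1(c), $(\Psi,v)=-\frac\lambda\nu(\theta_1+\theta_2)+O(\eta)$. The claims now follow from (3.6) and (3.7), with $v_0=-\lambda'(\Psi,v)/\nu$.

(b) The differential equations in (4.5) give

$$(v,\tilde p)-(\tilde v,p)=(\tilde k-k,z\tilde z)-\big(f'(\tilde y)-f'(y),z\tilde p+\tilde zp\big).$$

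Since $\omega=0$ where $I$ and $\tilde I$ differ, the other two equations show that the left side equals $\tilde\mu-\mu+\nu^{-1}(1_{\tilde I}-1_I,p\tilde p)$. This proves (4.7).

Outside $N$, the sets $I$ and $\tilde I$ differ by measure at most $C_r|\tilde t-t|$. Inside $N$ we insert the formula for $p$ from (a). This gives the estimate for $\mu_1$. The identity (4.7) also holds for two different functions $d$, which gives the continuity.

Put $F=-\nu^{-1}(1_{\tilde I}-1_I)\tilde p$ and $\hat z=L^{-1}F$. Then

$$\|\hat z\|_2\le C\|F\|_1\le C_r(|\tilde\theta-\theta|+|\tilde t-t|).$$

The quadruple $(\tilde v-F-v,\ \tilde z-\hat z-z,\ \tilde p-p,\ \tilde\mu-\mu)$ solves (4.5) with $\tau=0$ and

$$F_1=(f'(y)-f'(\tilde y))\tilde z,\qquad F_2=k\hat z+(\tilde k-k)\tilde z+(f'(y)-f'(\tilde y))\tilde p.$$

The remaining estimate follows from (4.6).

(c) The difference quotients of $u_t$ and $G'$ are bounded in $L^2$ and $\mathbb R$. Along a subsequence they converge weakly, and then those of $y_t$ and $\varphi_t$ converge uniformly. By assumption, $\pi$ is differentiable at almost every value taken in (4.2). Hence every limit solves (4.5) with data $(0,0,1)$, and that solution is unique. ∎

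### 4.3 Prescribing the reduced function

We call $g\in C^{3,1}[-1,1]$ a *profile* if $g'(-1)<0=g'(0)<g'(1)$.

THEOREM 4.1 *For every profile $g$ there is $b>0$ with the following property. For all sufficiently small $\varepsilon$, there is $d$ with compact support in $N$ and $\|d\|_{C^{1,1}}\le C_r\varepsilon$ such that*

$$G'(\varepsilon s)=\varepsilon b\,g'(s)\quad(|s|\le1),\qquad tG'(t)>0\quad(\varepsilon\le|t|\le t_0).$$

*For each $|t|\le\varepsilon$, the hypothesis of Lemma 4.2(c) holds with some $\theta$.*

*Proof.* We first find the sizes of the two inactive balls that give the desired value of $G''$. We then choose $d$ so that the true inactive sets are exactly these balls.

*Step 1: The sizes.* Extend $g$ to $C^{3,1}[-2,2]$ with $sg'(s)>0$ for $1\le|s|\le2$. Fix, independently of all parameters, a smooth function $\vartheta$ on $[-2,2]$ such that

$$\vartheta'>0,\qquad\vartheta(-2)=\tfrac14,\qquad\vartheta(s)\le\tfrac34+\tfrac s{20},\ \text{ with equality for }s\ge-1.$$

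Then $\mu_0(s)=\nu\big(1-\frac23(\vartheta(s)+\vartheta(-s))\big)$ is nonnegative and vanishes on $[-1,1]$. Choose $b>0$ with $b\|g''\|_{C^{0,1}}\le\eta$, and put

$$\bar\mu=\mu_0+bg'',\qquad\theta_2(s)=\vartheta(-s).$$

Let $\|d\|_\infty\le d_0$. The equation $\mu(\varepsilon s,\theta_1,\theta_2(s))=\bar\mu(s)$ is equivalent to

$$\theta_1=\vartheta(s)+\tfrac3{2\nu}\big(\mu_1(\varepsilon s,\theta_1,\theta_2(s))-bg''(s)\big).$$

By Lemma 4.2, the right side is a contraction of $[\frac15,1]$. Its fixed point $\theta_1(s)$ depends continuously on $d$, and

$$\|\theta_1-\vartheta\|_{C^{0,1}[-2,2]}\le C\eta+C_r\varepsilon.$$

In particular, $c\le\theta_1'\le C$ almost everywhere.

*Step 2: A fixed point for $d$.* Extend $\theta_1,\theta_2$ to monotone bijections of $\mathbb R$ by repeated point reflection of their graphs at the endpoints. In the same way, extend $Q(s,x)=q_{\varepsilon s}(x)$ from $|s|\le2$ to $|s|\le3$. Point reflection preserves strict monotonicity, Lipschitz continuity and $C^{1,1}$ regularity.

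Fix a smooth odd nondecreasing function $\Theta:\mathbb R\to[-3,3]$ with $\Theta(s)=s$ on $[-2,2]$, which is constant for $s\ge2+s_0$. Put

$$\sigma(x)=\Theta\big(\theta_i^{-1}(|x-x_i|^n/\rho^n)\big),\qquad x\in N_i.$$

For a sufficiently small fixed $s_0>0$, the function $\sigma$ is constant near each $x_i$. Take $\chi\in C_c^\infty(N)$ equal to $1$ near $B_1\cup B_2$, and define

$$\Phi(d)(x)=-\chi(x)\,Q(\sigma(x),x).$$

The map $\Phi$ is continuous in the maximum norm, and $\|\Phi(d)\|_{C^{0,1}}\le C_r\varepsilon$. For small $\varepsilon$, it maps the ball $\|d\|_\infty\le d_0$ into a compact subset of itself. Schauder's theorem provides a fixed point $d$, which we keep from now on.

Let $|s|\le2$. Where $\chi=1$, we have

$$\varphi_{\varepsilon s}(x)+\nu\beta=(\xi^*(x)+\nu\beta)+Q(s,x)-Q(\sigma(x),x).$$

By (4.4), this is positive on $B_i(\theta_i(s))$, zero on its boundary, and negative outside its closure. At the other points of $N$ we have $\xi^*+\nu\beta\le-c_*$, so $\varphi_{\varepsilon s}<-\nu\beta$ for small $\varepsilon$. Also $\varphi_{\varepsilon s}<-\nu\alpha$ throughout $N$. Hence Lemma 4.2(c) applies, and

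$$G''(\varepsilon s)=\bar\mu(s),\qquad G'(\varepsilon s)=\varepsilon\Big(bg'(s)+\int_0^s\mu_0\Big)\qquad(|s|\le2). \tag{4.8}$$

*Step 3: Regularity of $d$.* At this stage $d$ is Lipschitz. By (3.2), $\|A^*q_t\|_{C^{0,1}}\le C_r|t|$. Interior Schauder estimates bound $q_t$ in $C^2$ by $C_r|t|$ near $\overline N\cup\Sigma_t^\alpha\cup\Sigma_t^\beta$. In particular, $\varphi_t$ is uniformly $C^{1,1}$ near $\Sigma_t^\alpha\cup\Sigma_t^\beta$.

Apply (4.7) along the curve $(t,\theta)=(\varepsilon s,\theta(s))$, divide by $\tilde s-s$, and let $\tilde s\to s$. For almost every $s$ we obtain

$$\bar\mu'(s)=-\varepsilon\big(f'''(y_t)\varphi_tz+3f''(y_t)p,\ z^2\big)-\frac\varepsilon\nu S(s)-\frac{|B_1|}\nu\sum_{i=1}^2\theta_i'(s)P_i(s). \tag{4.9}$$

Here $P_i(s)$ is the mean of $p^2$ over $\partial B_i(\theta_i(s))$, and

$$S(s)=\int_{\Sigma_t^\beta}\frac{p^3}{|\nabla\varphi_t|}-\int_{\Sigma_t^\alpha}\frac{p^3}{|\nabla\varphi_t|}.$$

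The function $z$ is bounded in $L^\infty$ and $p$ in $C^1$. By Lemma 4.2(b), $z$ is Lipschitz in $s$ with values in $L^2$, and $p$ is Lipschitz in $s$ with values in $L^\infty$. So the volume term in (4.9) and the $P_i$ are Lipschitz.

The same holds for $S$. Indeed, with a partition of unity and local graph coordinates, its integrands are $p^3/|D_n\varphi_t|$ times fixed cutoffs. These are Lipschitz in $(s,x)$, and they are evaluated on graphs that are Lipschitz in $s$.

Since $|B_1|P_1\ge c$ and $\bar\mu'$ is Lipschitz, we can solve (4.9) for $\theta_1'$ and conclude that $\|\theta_1\|_{C^{1,1}}\le C_r$. Hence $\|\sigma\|_{C^{1,1}}\le C_r$. Moreover, $\partial_sQ=\varepsilon p$ and $\nabla_xQ$ are Lipschitz in $(s,x)$ with constant $C_r\varepsilon$. Therefore $\|d\|_{C^{1,1}}=\|\Phi(d)\|_{C^{1,1}}\le C_r\varepsilon$.

*Step 4: No further critical points.* By (4.8), $tG'(t)>0$ for $\varepsilon\le|t|\le2\varepsilon$. Let $2\varepsilon\le t<t'\le t_0$. By (4.4), both $u_t$ and $u_{t'}$ equal $\beta$ on $N_2\setminus B_2(\frac14)$. They also agree on $Z$. So $v=u_{t'}-u_t$ satisfies

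$$|(\Psi,v)|\le(\tfrac54+\eta^2)^{1/2}\|v\|_{L^2(B)}\le\tfrac65\|v\|_{L^2(B)}.$$

By (3.11) and (4.3), $G'$ is increasing on $[2\varepsilon,t_0]$. The interval $[-t_0,-2\varepsilon]$ is treated in the same way, using $\theta_1(-2)=\frac14+O(\eta)$. ∎

## 5 Finite-element approximation of $(P)$: Two-sided error estimates for local solutions

Let $d$ be as in Theorem 4.1. Then (3.1) defines a target $y_d$ with $\|y_d-y_d^*\|_\infty\le C_r\varepsilon$. For $|t|\le\varepsilon$, we take $I$ in (4.5) to be the inactive set of $u_t$.

### 5.1 The sign of the discretization error

LEMMA 5.1 *For all sufficiently small $h$, all meshes and all $|t|\le\varepsilon$, the tangent solution satisfies $b_h(z,W)\ge c_*h^2$.*

*Proof.* We show that $z$ is locally close to $v_0W$, up to an affine function. Write $z=z_a+z_b$ with $z_a=L^{-1}(1_Dv)$. Then $\|z_b\|_{H^2}\le C$, and $Lz_b=0$ in a fixed neighborhood of $x_D$. Hence $|D^2z_b|\le C$ on $D$.

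Let $l$ be the first-order Taylor polynomial of $z_b$ at $x_D$. Let $\chi_D\in C_c^\infty(D)$ be a rescaled standard cutoff with $\chi_D=1$ on $D'$. Then

$$z=v_0W+z_1+z_2,\qquad z_1=z_a-v_0W+\chi_D(z_b-l),\qquad z_2=z_b-\chi_D(z_b-l),$$

and $z_2$ is affine on $D'$.

On $D$ we have $v=v_0(1+O(\eta))1_I$, and $I\cap D$ differs from $I_D$ by measure at most $C_r\varepsilon$. For large $M$ and small $r$, we also have $\|(L-A_D)W\|_2\le\eta|I_D|^{1/2}$. By (3.4) and $v_0\ge c/\eta$,

$$\|z_1\|_{H^2}\le C\|1_Dv-v_0LW\|_2+C|D|^{1/2}\le Cv_0|I_D|^{1/2}(\delta^{n/2}+\eta\delta^{-n/2}).$$

Taking $\eta\le\delta^n$, we obtain from (2.1)

$$|b_h(z_1,W)|\le C\delta^{n/2}v_0|I_D|h^2. \tag{5.1}$$

Next, $\nabla R_hW$ is elementwise constant. Therefore

$$b_h(W,W)=a(W-R_hW,W-R_hW)\ge c\|\nabla W-\Pi_h\nabla W\|_2^2\ge(c\|D^2W\|_2^2-o(1))h^2. \tag{5.2}$$

For smooth functions, the last inequality follows by Taylor expansion on the ball inscribed in each element. It extends to $H^2$ by density and the elementwise Poincaré inequality.

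Finally, let $\hat e=z_2-R_hz_2$, and let $\chi_1\in C_c^\infty(D')$ equal $1$ near $\operatorname{supp}W$. The function $\hat e$ is piecewise linear near $\operatorname{supp}\chi_1$. With the nodal interpolation operator $\mathcal I_h$,

$$c\|\chi_1\nabla\hat e\|_2^2-C_r\|\hat e\|_2\|\hat e\|_{H^1}\le a(\hat e,\chi_1^2\hat e)=a\big(\hat e,\chi_1^2\hat e-\mathcal I_h(\chi_1^2\hat e)\big)\le C_rh\|\hat e\|_{H^1}^2.$$

Thus $\|\chi_1\nabla\hat e\|_2\le C_rh^{3/2}$, and

$$|b_h(z_2,W)|=|a(\hat e,W-\mathcal I_hW)|\le C_rh^{5/2}.$$

For small $\delta$, this estimate, (5.1), (5.2) and (3.4) give $b_h(z,W)\ge cv_0|I_D|h^2\ge c_*h^2$. ∎

LEMMA 5.2 *Let $r$ be sufficiently small, independently of $g$. Consider a sequence of meshes with $h\to0$, controls $u_h\in U_h^{ad}$ and numbers $m_h$ such that $t=t_h=\ell(u_h)\in[-\varepsilon,\varepsilon]$ and*

$$u_h=\pi\big(\Pi_h(\varphi_h(u_h)-m_h\omega)\big),\qquad\|u_h-u_t\|_2\to0,\qquad m_h-G'(t)\to0.$$

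*Then, for all sufficiently small $h$ and with $C_r$ independent of the sequence,*

$$\|u_h-u_t\|_2\le C_rh,\qquad h^2\le G'(t)-m_h\le C_rh^2.$$

*Proof.* We drop the index $t$. Denote by $e_u,e_y,e_\varphi$ the errors of control, state and adjoint state, discrete minus continuous. Put

$$e_m=m_h-G'(t),\qquad\psi=\varphi-G'(t)\omega,\qquad e_\psi=e_\varphi-e_m\omega,$$

$$\hat u_h=\pi(\Pi_h\psi),\qquad\mathcal N=\|e_y\|_2+\|e_\varphi\|_2+|e_m|.$$

Then $\|e_u\|_2\le C_r(h+\mathcal N)$. By (2.2), $e_y$, $e_\varphi$ and $e_\psi$ tend to zero uniformly.

*Step 1: The control error.* We have $u_h-\hat u_h=-\nu^{-1}\iota_h\Pi_he_\psi$ with a function $0\le\iota_h\le1$. We can take $\iota_h=1_I$ except where $\psi$ is within $o(1)$ of $-\nu\alpha$ or $-\nu\beta$. These two level sets are null for every $t$ in the compact interval $[-\varepsilon,\varepsilon]$. Hence $\|\iota_h-1_I\|_2\to0$.

Moreover, $\Pi_h$ is an orthogonal projection in $L^2(\Omega_h)$, and $|\Omega\setminus\Omega_h|\to0$. The functions $1_Iw$ with $|t|\le\varepsilon$ and $\|w\|_{H^2}\le1$ form a precompact subset of $L^2$. It follows that

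$$(e_u,w)=-\nu^{-1}(1_Ie_\psi,w)+(\hat u_h-u,w)+o(1)\,\mathcal N\|w\|_{H^2}\qquad\forall\,w\in X. \tag{5.3}$$

*Step 2: An error identity.* Let $(v,z,p,\mu)$ solve (4.5) with $\|F_1\|_2+\|F_2\|_2+|\tau|\le1$. Test the difference of the state equations with $R_h^*p$, and that of the adjoint equations with $R_hz$. The linearization remainders are $o(1)\mathcal N$ in $L^2$. We get

$$\begin{aligned}
(e_y,L^*p)-(e_u,p)&=-b_h(y,p)+o(1)(h^2+\mathcal N),\\
(e_\varphi,Lz)-(ke_y,z)&=-b_h(z,\varphi)+o(1)(h^2+\mathcal N).
\end{aligned}$$

Put $P=p-\mu\omega$. Since $(e_u,\omega)=0$, (5.3) gives

$$(e_u,p)=(e_u,P)=(e_\varphi,v)-\tau e_m+(\hat u_h-u,P)+o(1)\mathcal N.$$

Adding the two equations and using (4.5), we arrive at

$$(e_y,F_2)+(e_\varphi,F_1)+\tau e_m=(\hat u_h-u,P)-b_h(y,p)-b_h(z,\varphi)+o(1)(h^2+\mathcal N). \tag{5.4}$$

*Step 3: Upper bound.* Up to a contribution $O(h^3)$ from $\Omega\setminus\Omega_h$,

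$$(\hat u_h-u,P)=\sum_T\int_T(\hat u_h-u)(P-\Pi_hP)\,dx+\sum_T(\Pi_hP)|_T\int_T(\hat u_h-u)\,dx. \tag{5.5}$$

For small $\varepsilon$ we have $|\nabla\psi|\le C_*/r$ in $D'$ and $|\nabla\psi|\le C_*$ elsewhere. So the first sum has modulus at most $C_*h^2/r$.

In the second sum, an element contributes only if $\pi$ is not affine on $\psi(T)$. Such an element meets $\Sigma_t^\alpha\cup\Sigma_t^\beta$ or one of the two spheres $\partial B_i(\theta_i)$. Outside $D$, the function $\xi^*$ does not depend on $r$. Hence, for small $\varepsilon$, these elements outside $D$ have total measure at most $C_*h$ and contribute at most $C_*h^2$ in modulus. Those in $D$ contribute at most $C_rh^2$ in modulus.

By (2.1), the right side of (5.4) is thus bounded by $C_rh^2+o(1)\mathcal N$. Taking the supremum over the data gives $\mathcal N\le C_rh^2$. This proves both upper bounds.

*Step 4: Lower bound.* For the tangent solution, (5.4) now reads

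$$G'(t)-m_h=b_h(z,\varphi)+b_h(y,p)-(\hat u_h-u,P)+o(h^2).$$

On $D$ we have $\psi<-\nu\alpha$, and $\pi$ is concave on $(-\infty,-\nu\alpha]$. Jensen's inequality gives $\int_T(\hat u_h-u)\,dx\ge0$ for $T\subset D$. Also $P=p<0$ on $D$ by Lemma 4.2(a). So the elements in $D$ contribute nonpositive terms to the second sum in (5.5), and

$$(\hat u_h-u,P)\le C_*h^2/r+o(h^2).$$

Further, $|b_h(y,p)|\le C_*h^2$, and $\|\varphi-\kappa r^{-2}W\|_{H^2}\le C_*$ for small $\varepsilon$. By Lemma 5.1,

$$G'(t)-m_h\ge(c_*r^{-2}-C_*r^{-1}-o(1))\,h^2.$$

We fix $r$ so small that $c_*r^{-2}-C_*r^{-1}\ge2$. ∎

### 5.2 The main results

The parameters $\delta,\eta,M,\rho,r$, and with them $y_d^*$, are now fixed. The constants below may depend on the target, but not on the mesh.

THEOREM 5.1 *Assume (A1), (A2), and that $f$ is not affine on $Y$. There is $y_d^*\in L^\infty(\Omega)$ for which $(P)$ has exactly one stationary point, this point satisfies (SSC), and the following holds.*

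*For every profile $g$, every $L^\infty$-neighborhood of $y_d^*$ contains a target $y_d$ for which there exist*

- *a Lipschitz curve $s\mapsto u^s\in U^{ad}$ from $[-1,1]$ into $L^\infty(\Omega)$,*
- *a continuous affine functional $\mathfrak s$ on $L^2(\Omega)$ with $\mathfrak s(u^s)=s$,*
- *positive constants $c_0,c_1,c_2,c_3,h_0$,*

*with these properties.*

*(i) $J(u^s)-J(u^0)=c_0(g(s)-g(0))$. The stationary points, local solutions and global solutions of $(P)$ are exactly the $u^s$ for which $s$ is a zero of $g'$, a local minimizer of $g$, and a global minimizer of $g$, respectively.*

*(ii) On every mesh with $h<h_0$, every stationary point $u_h$ of $(P_h)$ satisfies $s=\mathfrak s(u_h)\in(-1,1)$ and*

$$\|u_h-u^s\|_2\le c_3h,\qquad c_1h^2\le g'(s)\le c_2h^2.$$

*(iii) Let $h<h_0$ and $-1\le s_1<s_2\le1$, with $g'(s_1)<c_1h^2$ and $g'(s_2)>c_2h^2$. Then $(P_h)$ has a local solution with $s_1<\mathfrak s(u_h)<s_2$.*

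*Proof.* The assertion on $y_d^*$ is Lemma 3.2. Take $\varepsilon$ small and put

$$u^s=u_{\varepsilon s},\quad\mathfrak s=\ell/\varepsilon,\quad c_0=b\varepsilon^2,\quad c_1=\frac1{b\varepsilon},\quad c_2=\frac{C_r}{b\varepsilon},\quad c_3=C_r,$$

with $C_r$ from Lemma 5.2.

(i) The formula and the description of the stationary points follow from Lemma 4.1 and Theorem 4.1. Global solutions exist and are stationary, so they correspond to the global minimizers of $g$. If $u^s$ is a local solution, then $s$ is a local minimizer of $g$ because the curve is continuous. The converse follows from $J_\xi(u)\ge G(\ell(u))$.

(ii) Otherwise, there are violating stationary points $u_h$ on a sequence of meshes with $h\to0$. By (2.2), $u_h-\pi(\varphi(u_h))\to0$ uniformly, and the $\varphi(u_h)$ are bounded in $W^{2,4}$. So a subsequence of $u_h$ converges uniformly to a stationary point of $(P)$. By (i), this is some $u_t$ with $|t|<\varepsilon$ and $G'(t)=0$. Lemma 5.2 with $m_h=0$ gives a contradiction.

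(iii) Again suppose that the assertion fails along a sequence, where $s_1,s_2$ may depend on $h$. For each $|t|\le\varepsilon$, adding a multiple of $\Pi_h\omega$ of size $O(h)$ to $\Pi_hu_t$ gives an element of $U_h^{ad}$ with $\ell=t$.

Let $u_h$ minimize $J_h$ on $U_h^{ad}\cap\{s_1\le\mathfrak s\le s_2\}$, and put $t=\ell(u_h)$. Since $J_h-J\to0$ uniformly on $U^{ad}$, comparison with the element just described and (4.1) yield $\|u_h-u_t\|_2\to0$.

The constraints are linear, so $u_h=\pi(\Pi_h(\varphi_h(u_h)-m_h\omega))$ for some multiplier $m_h$. Here $m_h\ge0$ if $\mathfrak s(u_h)=s_1$, and $m_h\le0$ if $\mathfrak s(u_h)=s_2$. As $u_t$ stays away from the bounds on $H'$, comparison with (4.2) shows that $m_h-G'(t)\to0$.

Lemma 5.2 now gives $m_h<0$ in the first case and $m_h>0$ in the second. Both are impossible. Hence $s_1<\mathfrak s(u_h)<s_2$, and $u_h$ is a local solution of $(P_h)$, a contradiction. ∎

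THEOREM 5.2 *Under the assumptions of Theorem 5.1, every $L^\infty$-neighborhood of $y_d^*$ contains targets of each of the following kinds. The statements refer to all meshes with sufficiently small $h$, and $u_h$ denotes an arbitrary stationary point of $(P_h)$.*

*(a) The global solutions form an arc $\{u^s\mid|s|\le\frac12\}$, and $u_h\to u^{1/2}$ in $L^2(\Omega)$. No other point of the arc is an accumulation point of discrete stationary points as $h\to0$.*

*(b) Given any positive function $\varrho$ with $\varrho(h)\to0$ as $h\to0$, problem $(P)$ has exactly one stationary point $\bar u$, and $\|u_h-\bar u\|_2\ge\varrho(h)$.*

*(c) Given $\gamma\in(0,\frac23]$, problem $(P)$ has exactly one stationary point $\bar u$, and $ch^\gamma\le\|u_h-\bar u\|_2\le Ch^\gamma$.*

*(d) Problem $(P)$ has exactly one stationary point, and $(P_h)$ has at least $|\log h|$ local solutions.*

*Proof.* We choose $g'$ odd and write $s_h=\mathfrak s(u_h)$. By Theorem 5.1,

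$$c|s_h|\le\|u_h-u^0\|_2\le C(|s_h|+h).$$

(a) Take $g$ smooth with $g'=0$ on $[0,\frac12]$ and $g'>0$ on $(\frac12,1]$. Then $0<g'(s_h)\le c_2h^2$ forces $s_h\to\frac12$.

(b) After enlarging $\varrho$ near zero, we may assume that it is an increasing homeomorphism of $[0,1]$. Choose $g$ smooth with

$$0<g'(s)\le\big(\varrho^{-1}(s^2)\big)^3\qquad(0<s\le1).$$

A sum of bump functions with rapidly decreasing heights will do for $g'$. Then $g'(s_h)\ge c_1h^2\ge h^3$ gives $s_h\ge\sqrt{\varrho(h)}$. For small $h$, we have $c\sqrt{\varrho(h)}\ge\varrho(h)$.

(c) Take $g'(s)=s^{2/\gamma}$ for $s\ge0$. Then $g\in C^{3,1}$ because $2/\gamma\ge3$, and $s_h$ has the exact order $h^\gamma$.

(d) For $s>0$ take $g'(s)=e^{-1/s}\big(\sin^2(\pi/s)+e^{-1/s^2}\big)$, where $\pi$ denotes the usual number. For integers $j\ge2$,

$$g'(1/j)\le e^{-j^2},\qquad g'\big(1/(j-\tfrac12)\big)\ge e^{-j}.$$

So Theorem 5.1(iii) applies to the interval $(1/j,\,1/(j-\frac12))$ whenever

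$$(2|\log h|+C)^{1/2}\le j\le2|\log h|-C.$$

These intervals are disjoint, and for small $h$ there are at least $|\log h|$ of them. ∎

REMARK: *The lower bounds also apply, up to constants, to the controls in $L^\infty$ and to the states in $L^2$. For the states, use (2.2) and*

$$\ell(u)-\ell(u')=(A^*\omega,\,y(u)-y(u'))+(\omega,\,f(y(u))-f(y(u'))).$$

THEOREM 5.3 *Assume (A1), and fix any family of meshes satisfying (A2) with $h\to0$. The following statements are equivalent.*

*(1) $f$ is affine on $Y$.*

*(2) For every $y_d\in L^\infty(\Omega)$, every local solution of $(P)$ is the $L^2$-limit of local solutions of $(P_h)$.*

*(3) There is a positive function $\varrho(h)\to0$ such that, whenever $y_d\in L^\infty(\Omega)$ and $(P)$ has a single stationary point $\bar u$, some local solutions of $(P_h)$ satisfy $\|u_h-\bar u\|_2=O(\varrho(h))$.*

*Proof.* If (1) holds, then $f''(y(u))=0$ and $J''(u)v^2\ge\nu\|v\|_2^2$ for all $u\in U^{ad}$. So there is exactly one stationary point, and it is a global solution satisfying (SSC). Theorem 5.1 of Casas and Tröltzsch (2002) provides discrete local solutions with $\|u_h-\bar u\|_2\le Ch$. Thus (2) and (3) hold.

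If (1) fails, then (2) fails by Theorem 5.2(a). Statement (3) fails by Theorem 5.2(b), applied to $\sqrt\varrho$. ∎
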